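# Fine Priority Fee Menus with One Pending Order: Waiting Strips, Saffman–Taylor Fingers and the Cost of Discreteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the impulse control model of Bergault, Hafsi and Sánchez-Betancourt, a trader buys execution speed by picking a priority fee from a finite menu. We ask what becomes of her strategy and her value as the menu fills an interval. We work with one pending order, bounded data and a constant invertible volatility. A menu of mesh $h$ then loses $O(h^2)$. Our finer results assume that the problem with a continuum of fees is nondegenerate and, where its free boundary matters, that this boundary is regular. With finitely many order sizes, the trader keeps waiting on an explicit limiting fraction $\theta$ of the region where she would trade under a continuum of fees. For equally spaced fees, the fee regions become separated strips. Where they meet the free boundary transversally, they end in Saffman–Taylor fingers of relative width $1-\theta$. For arbitrary menus we compute the loss up to $o(h^2)$. The option to wait multiplies the classical quantization constant by $1-\theta$ for orders sent from the free boundary and by $1-\theta^2$ for the other orders. This determines the $N^{-2}$ coefficient in the loss of the best menu with $N$ fees. We verify all the hypotheses in a two-signal arbitrage model.

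**Keywords:** impulse control with delay, priority fees, obstacle problem, quantization, Hele-Shaw flow, decentralised finance.

## 1 Introduction

An order sent to a decentralized exchange (DEX) is executed after a random delay, and a larger priority fee makes the delay shorter. Bergault, Hafsi and Sánchez-Betancourt [3], building on [6], model this choice for an agent who also trades on a centralized exchange (CEX). They allow finitely many fees and regard this restriction as harmless for the qualitative behaviour of the model. They also observe numerically that the value levels off as higher fees are appended to the menu. We fix the range of fees and refine the menu instead. *Does a trader with a fine menu behave like a trader with a continuum of fees, and exactly how much does she lose?*

Rounding the ideal fee to the nearest level is not optimal. The ideal fee diffuses with the market, so in a time of order $h^2$ it moves by one mesh $h$. Waiting that long costs an amount of order $h^2$, and so does rounding. The two effects therefore compete however fine the menu is. Their balance is measured by

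$$\theta=\frac{ks^2}{ks^2+2r},\tag{1}$$

where $k$ is the curvature of the value in the fee, $s$ is the volatility of the ideal fee, and $r$ is the cost per unit time of postponing the order.

Our contributions concern one pending order under Assumption 2.1. Apart from the $O(h^2)$ bound, they require the nondegeneracy and regularity conditions of Definition 2.3. Mathematically, we solve the local problem at the free boundary by an explicit conformal map, for menus that need not be periodic (Proposition 3.2). This gives the shape of the fee regions (Theorem 3.3) and the leading term of the loss for every fine menu (Theorem 3.4). The closest analytical works are [7] and [1], on elliptic obstacle problems with oscillating obstacles. For periodic obstacles, Abedin and Feldman [1] bound the error in the solution and in a coarse-grained free boundary by means of a corrector. Our obstacle is laminar, but it is aperiodic and depends on the solution of a parabolic problem, and we identify the boundary layer and the leading term themselves. Exact constants for discretizing the stopping time, rather than the action, are in [9]. We borrow the finger profile from Saffman and Taylor [16], the use of logarithmic maps for several fingers from works such as [18], and the link between Hele-Shaw flow and obstacle problems from [10].

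On the financial side, it is known that an agent may wait where two alternatives are equally attractive [4, 5, 8]. For finitely many order sizes, we show that these waiting zones keep the volume fraction $\theta$ as the alternatives merge into a continuum (Theorem 3.1). We also solve the asymptotic menu design problem (Corollary 3.5). Its cube-root form is the classical one of quantization theory [2, 11, 15], and the new ingredients are the weights $1-\theta$ and $1-\theta^2$. A continuous fee is optimized in [17], with the submission time given.

Section 2 sets up the problem and Section 3 gives the results. Section 4 checks their hypotheses in a CEX-DEX example. The longer proofs are in Appendix A.

**Notation.** Points of $Q=(0,T)\times\mathbb R^d$ are written $z=(t,x)$, and $D$ is the gradient in $x$. Solutions belong to $W^{1,2}_{q,\rm loc}$ for every $q<\infty$, and equations hold almost everywhere. We use the standard linear parabolic estimates [13] and Itô's formula for such functions [12]. Closed sets converge in the sense of Kuratowski. Constants $C$ do not depend on the menu.

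## 2 Problem Formulation

Fix an interval of fees $I=[\underline p,\bar p]$ and a compact set $\mathcal U\subset\mathbb R$ of order sizes. A *menu* is a finite set $P\subset I$ containing both endpoints. Its *gaps* are the components of $I\setminus P$, and its *mesh* $h$ is the largest gap length. We also allow $P=I$.

Between executions the state follows

$$dX_t=b(t,X_t,\nu_t)\,dt+\sigma\,dW_t,$$

where $\nu$ is the trading speed on the CEX. When no order is pending, the agent may submit an order $(p,\xi)\in P\times\mathcal U$ at a stopping time. The order is executed after an independent exponential time of rate $\ell(p)$. If this happens at a time $t\le T$, she pays $c(t,X_{t-},\xi)+p$, the state jumps to $\Gamma(t,X_{t-},\xi)$, and she may submit again at once. She maximizes the expectation of $\int f(t,X_t,\nu_t)\,dt+g(X_T)$ less these payments. This is the problem of [3] with $K=1$.

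**Assumption 2.1.**

- **(A1)** The matrix $\sigma$ is constant and invertible. The speed $\nu$ takes values in a compact set. The maps $b,f$ are bounded and continuous, and $b$ is Lipschitz in $x$. The maximum $H(z,y)=\max_\nu\{b(z,\nu)\cdot y+f(z,\nu)\}$ is attained at a single point.
- **(A2)** We have $g\in C_b^2$, and $c$ is bounded and continuous. Each $\Gamma(t,\cdot,\xi)$ is a $C^1$ diffeomorphism, and $\Gamma,D\Gamma$ are jointly continuous.
- **(A3)** The rate $\ell\in C^2(I)$ is positive.

This assumption is in force throughout. Put

$$\mathcal A\varphi=-\partial_t\varphi-\tfrac12\operatorname{Tr}(\sigma\sigma^\top D^2\varphi)-H(z,D\varphi).$$

By (A1), $H_y$ is bounded and continuous. If $\mathcal L^\beta$ denotes the generator with volatility $\sigma$ and drift $\beta$, then

$$\mathcal A\varphi-\mathcal A\tilde\varphi=-(\partial_t+\mathcal L^\beta)(\varphi-\tilde\varphi),\qquad \beta=\int_0^1H_y\big(z,aD\varphi+(1-a)D\tilde\varphi\big)\,da.\tag{2}$$

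In particular, the comparison principle holds for bounded solutions.

Let $v^P(z)$ be the value with no pending order. Let $w^P(z;p,\xi)$ be the value with the order $(p,\xi)\in I\times\mathcal U$ pending, and put $M^P=\max_{P\times\mathcal U}w^P$. The associated system is

$$\mathcal Aw^P=\ell(p)\big[v^P(t,\Gamma(z,\xi))-c(z,\xi)-p-w^P\big],\tag{3}$$

$$\min\{\mathcal Av^P,\ v^P-M^P\}=0,\tag{4}$$

with $v^P=w^P=g$ at time $T$. The exercise region is $\mathcal E^P=\{z\in Q:v^P=M^P\}$. We drop the superscript when $P=I$ and write

$$V=v-M,\qquad G(z,p)=\max_{\xi}w(z;p,\xi),\qquad\gamma=1-e^{-T\max\ell}<1.$$

**Proposition 2.2.** *The value functions are the unique bounded continuous solution of (3)–(4), and $v^P,w^P,\mathcal Av^P$ are bounded uniformly in $P$. It is optimal to use the speed that attains $H$ and, when no order is pending, to submit a maximizer of $w^P$ on entering $\mathcal E^P$. For a menu of mesh $h$,*

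$$0\le v-v^P\le C(T-t)h^2,\qquad0\le w-w^P\le C(T-t)h^2.\tag{5}$$

*Proof.* Replace $v^P$ in (3) by a bounded continuous function $\varphi$. This semilinear equation has a unique bounded solution $w[\varphi]$. It is jointly continuous in $(z,p,\xi)$ by compactness and uniqueness, and $|\mathcal Aw[\varphi]|\le C_\varphi$.

Put $m=\max_{P\times\mathcal U}w[\varphi]$ and solve $\mathcal Au_\epsilon=\epsilon^{-1}(m-u_\epsilon)_+$ with terminal value $g$. Each $w[\varphi]-C_\varphi\epsilon$ is a subsolution. Hence $u_\epsilon\ge m-C_\varphi\epsilon$ and $0\le\mathcal Au_\epsilon\le C_\varphi$. The limit $\mathcal T\varphi$ of $u_\epsilon$ solves the obstacle problem with obstacle $m$. By comparison,

$$\|\mathcal T\varphi-\mathcal T\tilde\varphi\|_\infty\le\|w[\varphi]-w[\tilde\varphi]\|_\infty\le\gamma\|\varphi-\tilde\varphi\|_\infty.$$

The fixed point solves (3)–(4), with bounds independent of $P$.

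Each order is executed before $T$ with conditional probability at most $\gamma$, so the expected number of orders is at most $(1-\gamma)^{-1}$. By Itô's formula, the solution along any strategy, plus the gains so far, is a supermartingale. It is a martingale for the stated strategy, which is well defined because its drift is bounded and measurable [19]. This identifies the value functions.

Finally, with $X$ following the dynamics without jumps,

$$w(z;p,\xi)=\sup_\nu\mathbb E\Big[\int_t^Te^{-\ell(p)(t'-t)}\big(f+\ell(p)(v\circ\Gamma-c-p)\big)\,dt'+e^{-\ell(p)(T-t)}g(X_T)\Big].$$

The expectation has second derivative $O(T-t)$ in $p$. Thus $G+C(T-t)p^2$ is convex in $p$, and $M-\max_PG\le C(T-t)h^2$. Taking suprema over $[t,T]\times\mathbb R^d$, comparison gives

$$\sup(v-v^P)\le C(T-t)h^2+\gamma\sup(v-v^P).$$

This proves (5). ∎

The next definition involves only the problem with $P=I$.

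**Definition 2.3.** A point $z_0\in Q$ is *nondegenerate* if the following hold.

1. For $z$ near $z_0$, the function $w(z;\cdot,\cdot)$ has a unique maximizer $(p^*(z),\xi^*(z))$.
2. Near $(z_0,p^*(z_0))$, the derivatives $\partial_tG,DG,D^2G$ exist and are continuous, and $G_p$ is $C^1$.
3. At that point, either $p^*\in\partial I$ and $G_p\ne0$ (a *corner fee*), or $p^*\notin\partial I$, $G_{pp}<0$ and $DG_p\ne0$ (a *free fee*).
4. The function $r:=\mathcal AM$, which is continuous near $z_0$ by 1–3, is positive at $z_0$.

These points form an open set $\mathcal O$. A point $z_0\in\mathcal E\cap\mathcal O$ is *regular* if it is interior to $\mathcal E$, or if $\partial\mathcal E$ is flat at $z_0$ in the following sense. There is a unit vector $n$ such that, in the coordinates $\sigma^{-1}x=x'+yn$ with $x'\perp n$, we have $\mathcal E=\{y\le Y(t,x')\}$ near $z_0$, and

$$|Y(t,x')-Y(\bar t,\bar x')|=o\big(|x'-\bar x'|+|t-\bar t|^{1/2}\big)$$

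as both arguments tend to the projection of $z_0$.

At a free fee we put

$$k=-G_{pp}(z,p^*),\qquad s=|\sigma^\top Dp^*|,\qquad\omega=\sigma^\top Dp^*/s,$$

and define $\theta\in(0,1)$ by (1). At a corner fee we put $\theta=0$. The semiconvexity of $G$ gives $k\le C$.

## 3 Asymptotics of the Fee Regions and the Value Function

Throughout, $(P_j)$ is a sequence of menus with meshes $h_j\to0$.

### 3.1 Density of the Exercise Region

**Theorem 3.1.** *If $\mathcal U$ is finite, then $\mathbf 1_{\mathcal E^{P_j}}\to(1-\theta)\mathbf 1_{\mathcal E}$ in the weak-star topology of $L^\infty(\mathcal O)$.*

*Proof.* The set $\mathcal E^{P_j}$ is a finite union of sets $\{v^{P_j}=w^{P_j}(\cdot;p,\xi)\}$. On each of them, $\mathcal Av^{P_j}$ equals the right side of (3) almost everywhere. By (5), the optimal orders converge to $(p^*,\xi^*)$ locally uniformly on $\mathcal O$. Since $\xi^*$ is locally constant,

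$$\mathcal Av^{P_j}=(\Theta+o(1))\mathbf 1_{\mathcal E^{P_j}},\qquad\Theta:=\mathcal AG(\cdot,p)\big|_{p=p^*}.$$

At a free fee, $M$ and $G(\cdot,p)|_{p=p^*}$ have the same first derivatives, while $D^2M=D^2G+k\,Dp^*\otimes Dp^*$. Hence $\Theta=r+ks^2/2=r/(1-\theta)$. At a corner fee $\Theta=r$. By Proposition 2.2, $\mathcal Av^{P_j}$ converges weakly to $\mathcal Av=r\mathbf 1_{\mathcal E}$. Dividing by $\Theta$ gives the result. ∎

### 3.2 The Cell Problem and the Shape of the Fee Regions

Fix $\theta\in(0,1)$, put $\kappa=(1-\theta)/\theta$, and fix unit vectors $\omega,n$. Let $\Lambda\subset\mathbb R$ be a closed set whose gaps have length at most one. At the scale of the mesh, the loss is described by the following problem on $\mathbb R\times\mathbb R^d$:

$$\max\Big\{-2\partial_tL-\Delta L-\kappa\mathbf 1_E,\ \ L-V_0-\tfrac12\operatorname{dist}(\omega\cdot x,\Lambda)^2\Big\}=0.\tag{6}$$

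In the *interior case*, $E=\mathbb R^d$ and $V_0=0$. In the *boundary case*, $E=\{n\cdot x\le0\}$ and $V_0=\frac\kappa2(n\cdot x)_+^2$. The *contact set* is the set where the second entry of (6) vanishes.

For $y$ in a gap of length $l$ and midpoint $\bar y$, put

$$\chi_{\theta,\Lambda}(y)=\tfrac12\operatorname{dist}(y,\Lambda)^2-\frac1{2\theta}\Big(\frac{\theta l}2-|y-\bar y|\Big)_+^2,\tag{7}$$

and put $\chi_{\theta,\Lambda}=0$ on $\Lambda$. We call $\Lambda$ *separated* if the distances between its points are bounded below. In that case, if $l_\pm$ are the gap lengths on either side of $\lambda\in\Lambda$, we set

$$J_\lambda=\big(\lambda-(1-\theta)l_-/2,\ \lambda+(1-\theta)l_+/2\big).$$

When $\omega\ne\pm n$, we identify their span with $\mathbb C$ so that $n=i$ and $\omega=e^{i\alpha}$ with $|\alpha|<\pi/2$. Let $u$ be the bounded harmonic function on $\mathbb H=\{\zeta_1+i\zeta_2:\zeta_2>0\}$ with boundary values $\frac12\operatorname{dist}(\zeta_1\cos\alpha,\Lambda)^2$. Writing $u_1,u_2$ for its partial derivatives, define

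$$S=\frac{u_1-iu_2}{\cos\alpha},\qquad\Phi(\zeta)=\zeta-\theta\omega S(\zeta).\tag{8}$$

Sets and functions in this plane are extended trivially in the remaining space directions.

**Proposition 3.2.** *Problem (6) has at most one bounded solution.*

1. *In the interior case the solution is $\chi_{\theta,\Lambda}(\omega\cdot x)$. If $\Lambda$ is separated, the contact set is $\mathbb R\times\bigcup_\lambda F_\lambda$, where $F_\lambda=\{\omega\cdot x\in\bar J_\lambda\}$.*
2. *In the boundary case, suppose that $\omega\ne\pm n$ and that $\Lambda$ is separated. Then $\Phi$ maps $\mathbb H$ conformally onto the complement of disjoint closed sets $F_\lambda$, $\lambda\in\Lambda$. In the coordinates $y_1+iy_2=\bar\omega x$, each $F_\lambda$ is the subgraph of an analytic function on $J_\lambda$ that tends to $-\infty$ at both ends. A bounded solution exists, and its contact set is $\mathbb R\times\bigcup_\lambda F_\lambda$.*
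3. *In the boundary case, for any $\omega$ and $\Lambda$, let $W^y$ be the point where a Brownian motion started at $yn$ first hits $E$. There is $C=C(\theta,\omega\cdot n)$ such that a bounded solution satisfies*

$$\Big|L(t,yn)-\frac{1-\theta}2\,\mathbb E\operatorname{dist}(\omega\cdot W^y,\Lambda)^2\Big|\le\frac C{y^2}\qquad\text{for }y\ge C.\tag{9}$$

*Proof.* See Appendix A.1. ∎

Let $z_0$ be a regular point with a free fee, and let $z_j=(t_j,x_j)\to z_0$. If $z_0\in\partial\mathcal E$, we require $z_j\in\partial\mathcal E$. Evaluate $k,s,\omega,\theta,n$ at $z_0$ and put

$$\Psi_j(t,x)=\Big(t_j+\frac{h_j^2t}{s^2},\ x_j+\frac{h_j\sigma x}s\Big),\qquad\Lambda_j=\frac{P_j-p^*(z_j)}{h_j}.\tag{10}$$

**Theorem 3.3.** *In this setting, suppose that $\Lambda_j$ converges to a separated set $\Lambda$. If $z_0\in\partial\mathcal E$, suppose also that $\omega\ne\pm n$. Then*

$$\Psi_j^{-1}(\mathcal E^{P_j})\longrightarrow\mathbb R\times\bigcup_{\lambda\in\Lambda}F_\lambda,$$

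*with $F_\lambda$ as in part 1 of Proposition 3.2 at an interior point and as in part 2 at a boundary point. Along rescaled points that converge to a point of $\mathbb R\times F_\lambda$, the optimal fee is $p^*(z_j)+h_j(\lambda+o(1))$.*

*Proof.* See Appendix A.2. ∎

For equally spaced fees, every subsequential limit has the form $\Lambda=\lambda_0+\mathbb Z$. Summing the Fourier series of the sawtooth function gives $S=-\frac i\pi\log\big(1+e^{2\pi i(\zeta\cos\alpha-\lambda_0)}\big)$. In the boundary case, $\partial F_\lambda$ is therefore the curve

$$y_1=\lambda+(1-\theta)\rho,\qquad y_2=\frac\theta\pi\log(2\cos\pi\rho)-(\lambda+\rho)\tan\alpha,\qquad|\rho|<\tfrac12.$$

For $\alpha=0$ this is exactly the Saffman–Taylor finger [16] of relative width $1-\theta$. For other angles it is a shear of that finger.

### 3.3 The Loss from a Finite Menu

At points of $\mathcal E\cap\mathcal O$ with a free fee, define

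$$\mathcal D^P=\begin{cases}k\,\chi_{\theta,P}(p^*)&\text{in the interior of }\mathcal E,\\[3pt]\tfrac12(1-\theta)\,k\operatorname{dist}(p^*,P)^2&\text{on }\partial\mathcal E.\end{cases}$$

Put $\mathcal D^P=0$ elsewhere. Let $Z^{(1)},Z^{(2)},\dots$ be the points of $Q$ at which the optimal strategy for $P=I$ submits its orders.

**Theorem 3.4.** *Let $z\in Q\setminus\partial\mathcal E$. Suppose that, starting from $z$, almost surely every $Z^{(m)}$ is regular. Then, uniformly over menus of mesh $h\to0$,*

$$v(z)-v^P(z)=\mathbb E_z\sum_m\mathcal D^P(Z^{(m)})+o(h^2).\tag{11}$$

*Proof.* See Appendix A.3. ∎

The theorem imposes nothing on the spacing of the menu, on the law of the fees, or on the angle between $\omega$ and $n$. The angle changes the shape of the fingers but does not appear in (11).

### 3.4 On the Optimal Menu

Rounding a fee costs $\frac k2\operatorname{dist}(p^*,P)^2$ to leading order, which averages $kl^2/24$ over a gap of length $l$. By (7), the corresponding average of $\mathcal D^P$ is $\vartheta kl^2/24$, where

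$$\vartheta=1-\theta^2\ \text{ in the interior of }\mathcal E,\qquad\vartheta=1-\theta\ \text{ on }\partial\mathcal E.$$

Summing over the orders with a free fee, define a finite measure on $I$ by

$$\mu=\mathbb E_z\sum_m(\vartheta k)(Z^{(m)})\,\delta_{p^*(Z^{(m)})}.$$

Let $\mu'$ be the density of its absolutely continuous part.

**Corollary 3.5.** *Under the hypotheses of Theorem 3.4,*

$$\lim_{N\to\infty}N^2\inf_{|P|\le N}\big(v(z)-v^P(z)\big)=\frac1{24}\Big(\int_I\mu'(p)^{1/3}\,dp\Big)^3.\tag{12}$$

*If $\mu$ is absolutely continuous, the menu of $N$ equally spaced fees satisfies $N^2(v-v^P)(z)\to|I|^2\mu(I)/24$.*

*Proof.* Let $l_P(p)$ be the length of the gap containing $p$. Choose a Lebesgue null set carrying the singular part of $\mu$, and call an order singular if its fee lies in that set. We claim that the other orders contribute

$$\frac1{24}\int_I\mu'\,l_P^2\,dp+o(h^2)\tag{13}$$

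to (11). Indeed, $\mathcal D^P/(kl_P^2)$ is a bounded function of the relative position of $p^*$ in its gap, and it is uniformly Lipschitz in $\theta$. Split the orders into finitely many classes, according to the approximate value of $\theta$ and to whether they are sent from $\partial\mathcal E$. In each class, approximate the $k$-weighted density of the fee in $L^1$ by a continuous function. These steps cost an arbitrarily small multiple of $h^2$. Averaging over each gap then gives (13), and with it the last assertion.

For the lower bound in (12), add $\lceil\epsilon N\rceil$ equally spaced fees to $P$. This can only increase $v^P$, and it makes the mesh $O(1/(\epsilon N))$. Singular orders contribute a nonnegative amount. Since $\int l_P^{-1}=|P|-1$, Hölder's inequality gives

$$\int\mu'l_P^2\ge|P|^{-2}\Big(\int\mu'^{1/3}\Big)^3.$$

Let $N\to\infty$ and then $\epsilon\to0$.

For the upper bound, place $N$ fees at the quantiles of a continuous positive probability density $\phi$, so that $Nl_P\to1/\phi$ uniformly. Choose a finite union of intervals of total length at most $\eta$ that carries all but $\eta$ of the $k$-weighted mass of singular orders. Add $\lceil\epsilon N\rceil$ fees evenly over it. This does not increase the integral in (13), and singular orders now contribute at most $C_\phi(\eta+\eta^2/\epsilon^2)N^{-2}$. Letting $N\to\infty$, $\eta\to0$ and $\epsilon\to0$ gives the upper bound $\frac1{24}\int\mu'\phi^{-2}$. Its infimum over $\phi$ is the right side of (12). ∎

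## 4 A CEX-DEX Trading Problem

### 4.1 Model Setup

A small arbitrageur repeatedly trades one lot on the DEX and unwinds it on the CEX at execution. Her gross profit $\Pi$ depends on two Brownian signals. The first moves the level of the price gap, and the second brings the gap forward in time. Take $d=2$, $T=1$, $\sigma=\mathrm{Id}$, $b=f=g=0$, a single admissible speed, $\mathcal U=\{1\}$, $\Gamma(t,x,1)=x$ and $c=-\Pi$, where

$$\Pi(t,x)=t-3\delta+\delta\tanh x_1+\delta(7\delta-t)\tanh x_2.$$

Extra execution speed has a quadratic price: $\ell(p)=1+2\sqrt{\varepsilon p}$ on $I=[\varepsilon/25,\,9\varepsilon]$. Assumption 2.1 holds.

### 4.2 Verification of the Hypotheses

**Proposition 4.1.** *Fix $\delta>0$ small, and then $\varepsilon>0$ small. Then $\{t\ge6\delta\}\subset\mathcal E\subset\{t\ge\delta\}$. Every point of $\mathcal E$ is regular with a free fee, and $\omega\ne\pm n$ on $\partial\mathcal E$. All results of Section 3 therefore apply, and the limit (12) is positive for every $z\in Q\setminus\partial\mathcal E$.*

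*Proof.* Constants below do not depend on $\delta$ or $\varepsilon$.

*Step 1: the ideal fee.* Write $p=\varepsilon a^2$ and $\ell=1+2\varepsilon a$, with $a\in[1/5,3]$. Let $\mathsf P$ be the heat semigroup and put

$$A=1-e^{-\ell(1-t)},\qquad\langle\varphi\rangle=\frac1A\int_t^1e^{-\ell(t'-t)}\,\mathsf P_{t'-t}\varphi(t',\cdot)\,dt'.$$

Then $w=\ell A\langle v+\Pi-p\rangle$. Differentiating either (3) or this formula gives

$$\partial_aw=2\varepsilon A(\mathcal R-a),\qquad\mathcal R=\langle\Pi-p+v-w\rangle=\big\langle(1-\ell(t'-t))(v+\Pi-p)\big\rangle.$$

Since $t-5\delta\le\Pi\le t-\delta$, we have $\langle\Pi-p\rangle\ge1/4$ and $0\le w\le v\le\max\ell$. Hence $1/4\le\mathcal R\le5/2$. The last expression for $\mathcal R$ shows that $\mathcal R_a=O(\varepsilon)$. So $w$ has a unique maximizer $a^*=\mathcal R(z,a^*)$, it is interior, and $\partial_a^2w<0$ there. Moreover,

$$Da^*=\frac{D\mathcal R}{1-\mathcal R_a},\qquad\tfrac12ks^2=\varepsilon J,\qquad J:=\frac{A|D\mathcal R|^2}{1-\mathcal R_a}\Big|_{a=a^*}.$$

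The functions $v$ and $Dv$ are Hölder continuous, so Schauder estimates give condition 2 of Definition 2.3.

*Step 2: derivative bounds.* Put $\varpi_i=\cosh^{-2}x_i$. For $t\le1$, the function $\mathsf P_t\varpi_i$ is comparable to $\varpi_i$, and $|\varphi|\le\varpi_i$ implies $|D\mathsf P_t\varphi|\le Ct^{-1/2}\varpi_i$. Executions occur at a bounded rate, so using the same strategy from two starting points gives $|\partial_iv|\le C\delta\varpi_i$. The formulas of Step 1 then give

$$|\partial_iV|+|\partial_ia^*|\le C\delta\varpi_i,\qquad|\partial_i(M-w)|\le C\varepsilon\delta\varpi_i,\qquad J\le C.$$

For $t\le1/2$ they also give $|\partial_iJ|\le C\varpi_i$. Schauder estimates for the derivatives of $w$ in $\ell$ and $x$ give $|\partial_ta^*|+|\partial_tJ|\le C$ there.

*Step 3: monotonicity.* As in the proof of Theorem 3.1, $r(z)=\mathsf r(z,V(z))$, where

$$\mathsf r(z,y)=\ell(p^*)(y+\Pi-p^*)-\varepsilon J.$$

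Thus $0\le V\le2$, $V(1,\cdot)=0$, and

$$\min\{-\partial_tV-\tfrac12\Delta V+\mathsf r(z,V),\ V\}=0.$$

We have $\mathsf r(z,0)>0$ for $t\ge6\delta$ and $\mathsf r(z,0)<0$ for $t<\delta$. This gives the two inclusions for $\mathcal E$. For $t\le6\delta$ and $y\in[0,2]$, Step 2 gives

$$\partial_t\mathsf r>0,\qquad\partial_i\mathsf r\ge(\delta^2-C\varepsilon)\varpi_i>0.$$

Comparing $V$ with its translates shows that $V$ is nonincreasing in $t$, $x_1$ and $x_2$. Hence $\mathcal E$ contains $(z_0+[0,\infty)^3)\cap Q$ whenever it contains $z_0$.

*Step 4: $r>0$ on $\mathcal E$.* The interior of $\mathcal E$ is dense in $\mathcal E$, so $r\ge0$ on $\mathcal E$. Suppose that $r(z_0)=0$ at some $z_0\in\mathcal E$, necessarily with $t_0<6\delta$. Since $V$ and $DV$ vanish at $z_0$,

$$r(z_0+(t,x))=\mathsf q\cdot x+o(|x|+\sqrt t),\qquad\mathsf q=D\mathsf r(z_0,0)\ne0.$$

Let $\tau$ be the exit time of $\mathsf q\cdot W/|\mathsf q|$ from $(-2\eta,\eta)$, capped at $1/4$. Itô's formula for $V$ and for $(\mathsf q\cdot W)^3$ gives, as $\eta\to0$,

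$$0=V(z_0)\ge-\mathbb E\int_0^\tau r\big(z_0+(t,W_t)\big)\,dt=\tfrac23|\mathsf q|\eta^3+o(\eta^3).$$

This is a contradiction.

*Step 5: regularity.* We use the following result of Lindgren and Monneau [14, Theorems 1.2 and 1.7, Proposition 4.1], with time reversed. Let $V\ge0$ solve $\partial_tV+\frac12\Delta V=r\mathbf 1_{\{V>0\}}$, with $r$ positive and Hölder continuous near a free boundary point. Then either the free boundary is a parabolic $C^1$ graph near that point, or the quadratic blow-up of $V$ there is a nonzero polynomial on $\{t\ge0\}$. By Step 3, every blow-up vanishes on $[0,\infty)^3$. So the first alternative holds, and it gives the flatness in Definition 2.3.

*Step 6: transversality.* Since $V=0$ for $t\ge6\delta$, Step 2 gives

$$\partial_i\mathcal R=\langle\partial_i\Pi\rangle+O\big(\delta(\delta+\varepsilon)\varpi_i\big).$$

Hence $\partial_1p^*>0$ everywhere, and $\partial_2p^*<0$ for $t\le6\delta$. In particular every fee is free. By Step 3 both coordinates of $n$ are nonpositive, so $\omega\ne\pm n$.

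Finally, with positive probability the first execution occurs in $(6\delta,1)$. A new order is then sent at once, from a point with an absolutely continuous law. Since $\partial_1p^*>0$, the density $\mu'$ is not identically zero. ∎

## 5 Conclusions

Under the stated nondegeneracy conditions, the single ratio $\theta$ describes how a fine menu differs from a continuum of fees. It gives the share of the exercise region lost to waiting, the width of the fingers, and the discount on the cost of rounding.

We verified these conditions in an example where $\theta$ is positive but small, and we do not claim that they always hold. The results do not cover several pending orders. Nor do they cover the calibrated model of [3, Section 4], which has unbounded data and an inventory without noise.

## References

1. F. Abedin and W. M. Feldman. Quantitative convergence of the "bulk" free boundary in an oscillatory obstacle problem. arXiv:2208.04923.
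2. W. R. Bennett. Spectra of quantized signals. *Bell System Tech. J.* 27, 1948.
3. P. Bergault, Y. Hafsi and L. Sánchez-Betancourt. Trading in CEXs and DEXs with priority fees and stochastic delays. arXiv:2602.10798.
4. S. Boyarchenko. Buridan's ass and a menu of options. Working paper, 2005.
5. M. Broadie and J. Detemple. The valuation of American options on multiple assets. *Math. Finance* 7, 1997.
6. Á. Cartea and L. Sánchez-Betancourt. Optimal execution with stochastic delay. *Finance Stoch.* 27, 2023.
7. M. Codegone and J.-F. Rodrigues. Convergence of the coincidence set in the homogenization of the obstacle problem. *Ann. Fac. Sci. Toulouse Math.* (5) 3, 1981.
8. J.-P. Décamps, T. Mariotti and S. Villeneuve. Irreversible investment in alternative projects. *Econom. Theory* 28, 2006.
9. P. Dupuis and H. Wang. On the convergence from discrete to continuous time in an optimal stopping problem. *Ann. Appl. Probab.* 15, 2005.
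10. C. M. Elliott and V. Janovský. A variational inequality approach to Hele-Shaw flow with a moving boundary. *Proc. Roy. Soc. Edinburgh A* 88, 1981.
11. S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions.* Springer, 2000.
12. N. V. Krylov. *Controlled Diffusion Processes.* Springer, 1980.
13. G. M. Lieberman. *Second Order Parabolic Differential Equations.* World Scientific, 1996.
14. E. Lindgren and R. Monneau. Pointwise regularity of the free boundary for the parabolic obstacle problem. *Calc. Var. PDE* 54, 2015. Numbering as in arXiv:1305.7349.
15. P. F. Panter and W. Dite. Quantization distortion in pulse-count modulation with nonuniform spacing of levels. *Proc. IRE* 39, 1951.
16. P. G. Saffman and G. I. Taylor. The penetration of a fluid into a porous medium or Hele-Shaw cell containing a more viscous liquid. *Proc. Roy. Soc. London A* 245, 1958.
17. A. E. Shevchenko and Y. A. Yanovich. Priority fees and hedge design in cross-venue arbitrage between centralized and decentralized exchanges. arXiv:2612.50312.
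18. G. L. Vasconcelos. Exact solutions for N steady fingers in a Hele-Shaw cell. *Phys. Rev. E* 58, 1998.
19. A. Yu. Veretennikov. On strong solutions and explicit formulas for solutions of stochastic integral equations. *Math. USSR Sb.* 39, 1981.

## A Proofs of the Results in Section 3

### A.1 The Cell Problem

*Proof of Proposition 3.2.*

*Step 1: stability.* Let $L,L'$ be bounded solutions for $\Lambda,\Lambda'$, and let $\epsilon$ be the uniform distance between the two obstacles. On the open set $\{L-L'>\epsilon\}$, the function $L'$ is strictly below its obstacle. There we have

$$-(2\partial_t+\Delta)L'=\kappa\mathbf 1_E,\qquad(2\partial_t+\Delta)(L-L')\ge0.$$

Run a space-time Brownian motion from a point of this set until its exit time $\tau$. Itô's formula for $L'$ bounds the expected time spent in $E$ before $\tau$. Brownian motion spends infinite time in any half-space, so $\tau<\infty$ almost surely. Itô's formula for $L-L'$ now gives $L-L'\le\epsilon$ at the starting point, a contradiction. By symmetry $\|L-L'\|_\infty\le\epsilon$, which includes uniqueness.

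*Step 2: the one-dimensional cases.* The function $\chi=\chi_{\theta,\Lambda}$ is $C^{1,1}$ and satisfies $\chi''\ge-\kappa$. On the central fraction $\theta$ of each gap, $\chi''=-\kappa$ and $\chi<\frac12\operatorname{dist}(\cdot,\Lambda)^2$. Elsewhere $\chi=\frac12\operatorname{dist}(\cdot,\Lambda)^2$. This proves part 1.

In the boundary case, put

$$\tilde L=L+\tfrac\kappa2(n\cdot x)_-^2,\qquad\psi_\lambda=\tfrac\kappa2(n\cdot x)^2+\tfrac12(\omega\cdot x-\lambda)^2.$$

For functions independent of time, (6) becomes

$$\max\{-\Delta\tilde L,\ \tilde L-\min_\lambda\psi_\lambda\}=0.\tag{14}$$

Suppose that $\omega=\pm n$. After reflecting $\Lambda$, we may assume $\omega=n$. Write $y=n\cdot x$ and let $\lambda_0$ be a point of $\Lambda$ nearest to zero. The convex function $\frac\kappa2y^2+\chi(y)$ attains its minimum $\frac{1-\theta}2\lambda_0^2$ at $y=\theta\lambda_0$. Let $\tilde L$ equal this function to the left of $\theta\lambda_0$ and be constant to the right. Then (14) holds, $L$ is bounded, and the left side of (9) vanishes for $y\ge1$.

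In Steps 3–5, we assume that $\omega\ne\pm n$ and that $\Lambda$ is separated.

*Step 3: the conformal map.* The boundary values of $u$, minus $\frac12\zeta_1^2\cos^2\alpha$, form a concave function. Hence

$$-u_{22}=u_{11}\le\cos^2\alpha.\tag{15}$$

Put $\rho=\operatorname{Re}S$. Let $I_\lambda$ be the open interval of real $\zeta$ for which $\lambda$ is the unique point of $\Lambda$ nearest to $\zeta\cos\alpha$. Then $\rho$ is the bounded harmonic function that equals $\zeta\cos\alpha-\lambda$ on each $I_\lambda$, and $|\rho|\le\frac12$. By reflection, $S$ extends analytically across $I_\lambda$. At an endpoint $\zeta_*$, the boundary value of $\rho$ jumps down by the gap length $l$, so

$$S=-\frac{il}\pi\log(\zeta-\zeta_*)+O(1).\tag{16}$$

By (15), $\operatorname{Re}(\bar\omega\Phi')=\cos\alpha-\theta u_{11}/\cos\alpha\ge(1-\theta)\cos\alpha$. Integrating along segments gives

$$|\Phi(\zeta)-\Phi(\zeta')|\ge(1-\theta)\cos\alpha\,|\zeta-\zeta'|.$$

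Together with (16), this shows that $\Phi$ is injective and proper on $\mathbb H\cup\bigcup_\lambda I_\lambda$. On $I_\lambda$,

$$\operatorname{Re}(\bar\omega\Phi)=\lambda+(1-\theta)\rho,\qquad\operatorname{Im}(\bar\omega\Phi)=-\zeta\sin\alpha-\theta\operatorname{Im}S.$$

So $\Phi(I_\lambda)$ is an analytic graph over $J_\lambda$, and by (16) it tends to $-\infty$ at both ends. Let $F_\lambda$ be its subgraph. The connected open set $\Phi(\mathbb H)$ misses these curves, and its boundary is their union. It is therefore the component of their complement that is adjacent to all of them, namely $\mathbb C\setminus\bigcup_\lambda F_\lambda$.

*Step 4: the solution.* Put $m=\operatorname{Im}(\omega S)=\rho\sin\alpha-u_2$. Define $\tilde L=\psi_\lambda$ on $F_\lambda$, and define $\tilde L$ on $\Phi(\mathbb H)$ by

$$\tilde L\circ\Phi=(1-\theta)\Big[u-\frac\theta2\cos\alpha\operatorname{Re}(\omega S^2)\Big]=(1-\theta)\Big[u+\frac\theta2(m^2-\rho^2)\Big].\tag{17}$$

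This function is harmonic on $\Phi(\mathbb H)$. Fix any $\lambda\in\Lambda$ and put $a=\zeta_1\cos\alpha-\lambda$. At $x=\Phi(\zeta)$ we have

$$n\cdot x=\zeta_2-\theta m,\qquad\omega\cdot x-\lambda=a+\zeta_2\sin\alpha-\theta\rho.$$

Expanding the squares gives the identity

$$(\psi_\lambda-\tilde L)\circ\Phi=\frac{\big(\theta(a-\rho)+\zeta_2\sin\alpha\big)^2+(1-\theta)^2\zeta_2^2\cos^2\alpha}{2\theta}+(1-\theta)B,\tag{18}$$

where

$$B=\tfrac12a^2+\tfrac12\zeta_2^2\cos^2\alpha-u+\zeta_2u_2.$$

By (15), $\partial_2B=\zeta_2(\cos^2\alpha+u_{22})\ge0$. Since $u$ is uniformly continuous, $\zeta_2u_2\to0$ as $\zeta_2\downarrow0$. Therefore

$$B(\zeta_1,0+)=\tfrac12a^2-\tfrac12\operatorname{dist}(\zeta_1\cos\alpha,\Lambda)^2\ge0.$$

Hence $B\ge0$, and $\tilde L<\min_\lambda\psi_\lambda$ on $\Phi(\mathbb H)$. On $F_\lambda$, the minimum is attained at $\lambda$.

It remains to match the two definitions. On $I_\lambda$ we have $a=\rho$ and $B=0$, so the values agree by (18). Applying $\partial_1-i\partial_2$ to (17) gives $(1-\theta)\cos\alpha\,S\,\Phi'$. The complex gradient of $\tilde L$ at $\Phi(\zeta)$ is thus $(1-\theta)S\cos\alpha$. For $\zeta\in I_\lambda$, that of $\psi_\lambda$ is

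$$(1-\theta)(im+\rho\bar\omega)=(1-\theta)S\cos\alpha.$$

So $\tilde L$ is locally $C^{1,1}$, with $\Delta\tilde L=(1+\kappa)\mathbf 1_{\bigcup F_\lambda}$, and it solves (14).

*Step 5: bounds.* On $\Phi(\mathbb H)$ we have $(n\cdot x)_-\le\theta|m|$, so (17) gives $L\ge-\frac18$. On the fingers, $L\ge0$. The obstacle bounds $L$ from above wherever $n\cdot x$ is bounded above.

Since $0\le u\le\frac18$, we have $|Du|\le C/\zeta_2$. By (15), $u_2(\zeta)\le u_2(\zeta+i)+1\le C$. Hence $m\ge-C$ and $\operatorname{Im}\Phi\le\zeta_2+C$. If $y=n\cdot x$ is large, then $x=\Phi(\zeta)$ with $\zeta_2\ge y-C$. It follows that $|x-\zeta|\le|S(\zeta)|\le C/y$, and (17) gives

$$L(x)=(1-\theta)u(x)+O(y^{-2}).$$

Thus $L$ is bounded, which completes part 2. The same estimate is (9), with a constant independent of $\Lambda$.

*Step 6: general $\Lambda$.* The sets $\{\lfloor j\lambda\rfloor/j:\lambda\in\Lambda\}$ are separated and have gaps of length at most one. Their obstacles converge uniformly to that of $\Lambda$ as $j\to\infty$. By Step 1, (9) passes to the limit. ∎

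### A.2 Blow-up at a Regular Point

Put $e_j=(v-v^{P_j})/h_j^2$, which is bounded by (5). For $z\in\mathcal O$, define

$$\mathcal K\varphi(z)=\mathbb E\int_t^T\ell(p^*)e^{-\ell(p^*)(t'-t)}\varphi\big(t',\Gamma(t',X_{t'},\xi^*)\big)\,dt'.$$

Here $(p^*,\xi^*)$ is frozen at $z$, and $X$ starts from $z$ with drift $H_y(\cdot,Dw(\cdot;p^*,\xi^*))$. Thus $\mathcal K$ is the law of the time and state just after the optimal order is executed. Its mass is at most $\gamma$.

We shall use a consequence of Girsanov's theorem. If drifts $\beta_j$ converge boundedly and pointwise to $\beta$, then the path laws from a common starting point converge in total variation.

**Lemma A.1.** *If $z_j'\to z_0\in\mathcal O$, then*

$$\frac{(M-M^{P_j})(z_j')}{h_j^2}=\mathcal Ke_j(z_0)+\frac{k(z_0)}{2h_j^2}\operatorname{dist}\big(p^*(z_j'),P_j\big)^2+o(1).$$

*The distance term is absent at a corner fee.*

*Proof.* Let $(p_j,\xi_j)\to(p^*,\xi^*)(z_0)$. By (2) and (3), the quantity $h_j^{-2}(w-w^{P_j})(z_j';p_j,\xi_j)$ is given by the formula for $\mathcal Ke_j$, with starting point $z_j'$, order $(p_j,\xi_j)$ and a bounded drift $\beta_j$. Interior estimates give local uniform convergence of the gradients in (2). So $\beta_j$ converges to the drift that defines $\mathcal K$ at $z_0$.

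For each $t'>t_0$, the laws of $X_{t'}$ converge in total variation. To see this, remove the drifts up to time $t_0+\eta$, at a cost $O(\sqrt\eta)$. The Gaussian laws at that time converge in total variation, and Girsanov's theorem applies afterwards. By (A2) and a change of variables, the laws of $\Gamma(t',X_{t'},\xi_j)$ also converge in total variation. Since $e_j$ is bounded,

$$h_j^{-2}(w-w^{P_j})(z_j';p_j,\xi_j)=\mathcal Ke_j(z_0)+o(1).\tag{19}$$

The maximizers over $P_j\times\mathcal U$ of both $w(z_j';\cdot,\cdot)$ and $w^{P_j}(z_j';\cdot,\cdot)$ converge to $(p^*,\xi^*)(z_0)$. Applying (19) to both gives, at $z_j'$,

$$M-M^{P_j}=\min_{p\in P_j}\big(M-G(\cdot,p)\big)+h_j^2\big(\mathcal Ke_j(z_0)+o(1)\big).$$

Taylor's formula in $p$ finishes the proof at a free fee. At a corner fee, $p^*$ is locally constant and belongs to $P_j$. ∎

Now let $z_0$ be regular, and take $z_j,\Psi_j,\Lambda_j$ as in (10). At a free fee, $\kappa=2r/(ks^2)$. Every subsequence of $(\Lambda_j)$ then has a further subsequence converging to a closed set with gaps of length at most one. At a corner fee we use the conventions $k=s=1$, $\kappa=2r$ and $\Lambda_j=\mathbb R$. In that case the bounded solution of (6) is $L=0$.

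**Lemma A.2.** *The functions $V_j=V\circ\Psi_j/(kh_j^2)$ converge locally uniformly to $V_0$. This remains true with any scales tending to zero in place of $h_j$. If $\Lambda_j\to\Lambda$, then*

$$L_j=\big(e_j\circ\Psi_j-\mathcal Ke_j(z_0)\big)/k$$

*converges locally uniformly to the bounded solution of (6).*

*Proof.* By regularity, $\Psi_j^{-1}(\mathcal E)\to\mathbb R\times E$. In the boundary case, the bounding graphs converge locally uniformly. Near $z_0$ we have $\mathcal Av=r\mathbf 1_{\mathcal E}$.

The first claim is trivial at an interior point. At a boundary point, (2) gives

$$\big(2\partial_t+\Delta+O(h_j)\cdot D\big)V_j=(\kappa+o(1))\mathbf 1_{\{V_j>0\}}.$$

The function $V_j$ is nonnegative, and for each $t$ it vanishes at $(t,-n)$ when $j$ is large. Harnack's inequality therefore bounds it locally, and interior estimates give compactness. For any limit $V_\infty$, the difference $V_\infty-V_0$ solves the backward heat equation and vanishes on $\mathbb R\times E$. It is analytic in $x$, so it vanishes everywhere. This argument does not involve the menus, so it applies at any scales.

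Next, (2) gives

$$-\big(2\partial_t+\Delta+O(h_j)\cdot D\big)L_j=\frac2{ks^2}\big(r\mathbf 1_{\mathcal E}-\mathcal Av^{P_j}\big)\circ\Psi_j.$$

Both $L_j$ and the right side are locally bounded, so $(L_j)$ is bounded in $W^{1,2}_{q,\rm loc}$. The term $\mathcal Av^{P_j}$ is nonnegative and vanishes off $\mathcal E^{P_j}$. Also,

$$v-v^{P_j}\le V+(M-M^{P_j}),$$

with equality exactly on $\mathcal E^{P_j}$. By Lemma A.1 and the first claim, the resulting obstacle for $L_j$ converges locally uniformly to the obstacle in (6). Every limit of $(L_j)$ is therefore a bounded solution of (6), and that solution is unique. ∎

*Proof of Theorem 3.3.* The solutions $L_j$ and their obstacles converge locally uniformly. Hence every cluster point of the sets $\Psi_j^{-1}(\mathcal E^{P_j})$ lies in the contact set of $L$.

Conversely, suppose that a ball centred in $\mathbb R\times F_\lambda$ misses $\Psi_j^{-1}(\mathcal E^{P_j})$ for infinitely many $j$. Then $\Delta L+\kappa\mathbf 1_E=0$ in that ball. But the ball meets the interior of $\mathbb R\times F_\lambda$, where this expression equals $1+\kappa$.

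Finally, by the proof of Lemma A.1, an optimal fee minimizes $(p-p^*)^2$ over $P_j$ up to $o(h_j^2)$. On $F_\lambda$, the unique point of $\Lambda$ nearest to $\omega\cdot x$ is $\lambda$. This gives the last assertion. ∎

### A.3 The Loss

*Proof of Theorem 3.4.* It suffices to treat sequences of menus with $h_j\downarrow0$. Put $\delta_j=\mathcal D^{P_j}/h_j^2$, which is bounded. Let $\mathcal Z$ be the set of starting points that satisfy the hypotheses of the theorem. Let $Z_t=(t,X_t)$, where $X$ has drift $H_y(\cdot,Dv)$, and let $\tau$ be its entry time into $\mathcal E$, capped at $T$. We first show that, for $z\in\mathcal Z$,

$$e_j(z)=\mathbb E_z\big[(\delta_j+\mathcal Ke_j)(Z_\tau);\ \tau<T\big]+o(1).\tag{20}$$

*Step 1: $z$ is interior to $\mathcal E$.* Apply Lemma A.2 with $z_j=z$. The value $\chi_{\theta,\Lambda}(0)$ is continuous in $\Lambda$. Along any subsequence on which $\Lambda_j$ converges, Proposition 3.2 therefore gives $e_j(z)=\mathcal Ke_j(z)+\delta_j(z)+o(1)$. This is (20).

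*Step 2: $z\notin\mathcal E$.* Fix $R>\sup_j\|e_j\|_\infty$, and let $\tau_j$ be the first time at which $V(Z_t)\le Rh_j^2$. Then $\tau_j\uparrow\tau$. On $\{V>Rh_j^2\}$ we have $v^{P_j}>M\ge M^{P_j}$, so $\mathcal Av=\mathcal Av^{P_j}=0$ there. The drift in (2) for the pair $(v,v^{P_j})$ converges to $H_y(\cdot,Dv)$. Itô's formula and convergence in total variation give

$$e_j(z)=\mathbb E_z[e_j(Z_{\tau_j})]+o(1).\tag{21}$$

Put $\bar\delta_j(z')=\mathbb E_{z'}[\delta_j(Z_\tau);\tau<T]$. By the strong Markov property, $\bar\delta_j(z)=\mathbb E_z[\bar\delta_j(Z_{\tau_j})]$. In view of (21), it remains to control the expectation of the uniformly bounded variables

$$\Xi_j=(e_j-\bar\delta_j)(Z_{\tau_j})-\mathbf 1_{\{\tau<T\}}\mathcal Ke_j(Z_\tau).$$

On $\{\tau=T\}$, we have $e_j(Z_{\tau_j})\to0$ by (5). On the same event,

$$\bar\delta_j(Z_{\tau_j})\le C\,\mathbb P(\tau<T\mid\mathcal F_{\tau_j})\to0$$

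by Lévy's zero-one law. So $\Xi_j\to0$ almost surely there.

On $\{\tau<T\}$, fix a path for which $z_0=Z_\tau$ is a regular boundary point. For large $j$, write

$$Z_{\tau_j}=z_j+(0,\eta_j\sigma n/s),\qquad z_j\in\partial\mathcal E,\quad z_j\to z_0,\quad\eta_j\to0.$$

Lemma A.2 at the scales $\eta_j$ gives $Rh_j^2/(k\eta_j^2)\to\kappa/2$. Hence $\Psi_j^{-1}(Z_{\tau_j})\to(0,yn)$, where $y^2=2R/(k\kappa)$. Along any subsequence with $\Lambda_j\to\Lambda$, the same lemma gives

$$e_j(Z_{\tau_j})-\mathcal Ke_j(z_0)\to kL(0,yn).$$

Now start a fresh copy of the diffusion from the fixed point $Z_{\tau_j}$ and rescale it by $\Psi_j^{-1}$. It converges to a Brownian motion started at $yn$. The rescaled boundary of $\mathcal E$ converges locally uniformly to $\{n\cdot x=0\}$, which Brownian motion crosses as soon as it hits it. The rescaled hitting points therefore converge in law to $W^y$. Since $k$ and $\theta$ are continuous and $p^*$ is $C^1$, at a free fee we obtain

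$$\bar\delta_j(Z_{\tau_j})\to k\,\frac{1-\theta}2\,\mathbb E\operatorname{dist}(\omega\cdot W^y,\Lambda)^2.$$

At a corner fee, both limits are zero. By (9), $\limsup_j|\Xi_j|\le C(z_0)/R$, where $C(z_0)$ is finite and does not depend on $R$. Fatou's lemma now shows that the error in (20) has upper limit at most

$$\mathbb E_z\big[\min\{C,\ C(Z_\tau)/R\};\ \tau<T\big].$$

Letting $R\to\infty$ proves (20).

*Step 3: iteration.* Let $z\in\mathcal Z$. On the event that a first execution occurs before $T$, the point reached just after it has an absolutely continuous law, by (A1) and (A2). If that point lies on $\partial\mathcal E$, it is the next submission point, and so it is almost surely regular. Regular boundary points lie on countably many graphs and form a null set. By the Markov property, the point therefore belongs to $\mathcal Z$ almost surely.

Put

$$\mathsf e_j(z)=e_j(z)-\mathbb E_z\sum_m\delta_j(Z^{(m)}).$$

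These functions are uniformly bounded, because the expected number of orders is at most $(1-\gamma)^{-1}$. By (20),

$$\mathsf e_j(z)=\mathbb E_z[\mathcal K\mathsf e_j(Z_\tau);\ \tau<T]+o(1),\qquad z\in\mathcal Z.$$

Fatou's lemma gives

$$\sup_{\mathcal Z}\limsup_j|\mathsf e_j|\le\gamma\sup_{\mathcal Z}\limsup_j|\mathsf e_j|.$$

Since $\gamma<1$, we conclude that $\mathsf e_j\to0$ on $\mathcal Z$, which is (11). ∎
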